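\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argstat}{arg\,stat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathscr{X}}
\newcommand{\cY}{\mathscr{Y}}
\newcommand{\cZ}{\mathscr{Z}}
\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\B}{\op{B}}
\newcommand{\I}{\op{I}}
\newcommand{\M}{\op{M}}
\newcommand{\U}{\op{U}}
\newcommand{\Lm}{\op{L}_\mu}
\newcommand{\Ih}{\op{I}_\mu^{1/2}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Fundamental solution groups for linear and energy critical wave equations
via stationary action, with two-sided error bounds}
\author{Claude}
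\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dower and McEneaney represented the solution group of a linear wave equation with
compact resolvent as a strong limit of concatenated optimal control problems,
for horizons outside a countable set. Here the representation is extended to every
horizon, to every strictly positive self-adjoint operator, and to defocusing
semilinear equations of up to quintic growth on smooth bounded domains in $\R^3$,
with Dirichlet conditions. In the semilinear case, convergence holds in the energy
norm for as long as the exact solution exists in the Strichartz class. For the energy
critical quintic equation, this covers all finite energy data and all horizons.
For the linear equations, and for a class of $C^3$ nonlinearities containing the
quintic, the error is determined for each initial state: once the regularisation
parameter is small, the error is bounded above and below by constant multiples of one
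explicit spectral norm of that state. Nonlinearities of arbitrary growth are
admitted for bounded, sufficiently regular solutions. The results are applied to a
two point boundary value problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamilton's action principle identifies the motions of a lossless system with the
stationary points of its action. On horizons where these points are extrema, the
motions can be generated by solving optimal control problems
\cite{MD:15,DM:17}. This paper uses that connection to construct the solution
group of the wave equation
\begin{equation}
\ddot v=-\Lambda v-f(v),
\label{eq:wave}
\end{equation}
in which $\Lambda$ is a strictly positive self-adjoint operator on a Hilbert space
$\cX$, and $f$ is either zero or a monotone nonlinearity. The principal nonlinear
example is the energy critical equation $\ddot v-\Delta v+v^5=0$ on a smooth
bounded domain in $\R^3$, with Dirichlet boundary conditions.

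The starting point is the work of Dower and McEneaney \cite{DM:19}, where $f=0$
and $\Lambda^{-1}$ is compact. Since the action is not concave on any horizon, they
replace $\Lambda$ by its Yosida approximation $\Lambda(\I+\mu^2\Lambda)^{-1}$, and
join short horizon control problems by a stationarity condition. Their main result
\cite[Theorems 4.7--4.9]{DM:19} is that, outside a countable dense set of horizons
$t$, this produces operators $\U_t^\mu$ that converge strongly to the exact group
$\U_t$ along a prescribed sequence $\mu\to0$. No rate is given, and the argument
depends on explicit quadratic kernels.

In the development below, the whole potential energy is replaced by its Moreau
envelope. This agrees with the regularisation of \cite{DM:19} when $f=0$, and gives
concave control problems even when the potential is superquadratic. The
intermediate states of the concatenation are retained, so that no horizon has to be
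excluded. The main result, Theorem \ref{thm:main}, establishes convergence in the
energy space $\cY$. For any of the linear equations, and for the quintic equation,
it gives
\begin{equation}
C^{-1}\big\|\min(1,\mu^2\Lambda^{3/2})\,y\big\|_\cY
\le \sup_{t\in[0,T]}\|\U_t^\mu y-\U_t y\|_\cY
\le C\big\|\min(1,\mu^2\Lambda^{3/2})\,y\big\|_\cY
\label{eq:intro}
\end{equation}
for every $y\in\cY$, every $T>0$, and all sufficiently small $\mu$. The constant
may depend on $y$ and $T$, but not on $\mu$. Thus, $\alpha\in[0,3]$ additional
derivatives yield the rate $\mu^{2\alpha/3}$, and no nonzero state converges
faster than $\mu^2$.

The main obstacle is that the quintic term is not locally Lipschitz on the energy
space, so that dispersion must be exploited. The group velocity of the regularised
equation tends to zero at high frequencies, and the known Strichartz estimates for
waves in domains \cite{BLP:08,BSS:09} do not apply to it. An estimate that is
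uniform in $\mu$ is derived here from the spectral cluster bound of Smith and Sogge
\cite{SS:07}, by extending an argument of Burq, Lebeau, and Planchon \cite{BLP:08}
to the degenerate frequency range.

Several earlier works are related. Nonlinear stationary action problems on Hilbert
spaces are studied in \cite{BDMY:20} for potentials with bounded Hessian, which
excludes wave equations. Moreau envelopes were applied to second order equations
in finite dimensions by Schatzman \cite{S:78}. Joining short extremals by
stationarity is the classical method of broken geodesics, or of exact discrete
Lagrangians \cite{C:84,MW:01}. Optimal rates for the Yosida approximation of a
linear first order generator are given in \cite{GT:14}, and vanishing dispersion
limits for smooth one dimensional nonlinear waves in \cite{EEE:23}. For finite
energy solutions of the quintic equation, the closest error analysis known to the
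author is that of Ruff and Schnaubelt \cite{RS:23}. It provides an upper bound for
a splitting scheme on $\R^3$, in the weaker norm of $L^2\times\dot H^{-1}$. In
approximation theory, a lower bound like that in \eqref{eq:intro} is called a strong
converse inequality \cite{DI:93}.

The paper is arranged as follows. Section \ref{sec:groups} defines the exact and
approximate groups, and compares them in the linear case. Section
\ref{sec:control} treats the short horizon control problem. Section
\ref{sec:group} contains the construction on arbitrary horizons and the proof of
the main result. Section \ref{sec:TPBVP} addresses a two point boundary value
problem (TPBVP), and Section \ref{sec:conc} concludes. Throughout,
$\mu\in(0,1]$ unless stated otherwise, and $C$ denotes a positive constant,
independent of $\mu$, whose value may change between occurrences. Inequalities
between functions of $\Lambda$ hold pointwise on its spectrum.

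\section{Exact and approximate solution groups}
\label{sec:groups}

Let $\cX$ be a real Hilbert space with norm $\|\cdot\|$, and let $\Lambda$ be
self-adjoint on $\cX$, with $\Lambda\ge\lambda_1>0$. Set $\B\doteq\Lambda^{1/2}$,
and let $\cX_\alpha$, $\alpha\in\R$, denote the associated Hilbert scale, with
$\|x\|_\alpha\doteq\|\B^\alpha x\|$. Define
$\cY_\alpha\doteq\cX_{1+\alpha}\times\cX_\alpha$ and $\cY\doteq\cY_0$. The map
$(x,p)\mapsto\B x+ip$ identifies $\cY$ isometrically with the complexification of
$\cX$. Two settings are considered:
\begin{enumerate}
\item[(L)] $f=0$, with no further assumption on $\Lambda$;
\item[(D)] $\cX=L^2(X)$ for a smooth bounded domain $X\subset\R^3$,
$\Lambda=-\Delta$ with Dirichlet conditions, and $f\in C^1(\R)$ is nondecreasing,
with $f(0)=0$.
\end{enumerate}
In setting (D), the following conditions are imposed where indicated:
\begin{enumerate}
\item[(F1)] $f'(r)\le C(1+r^4)$ for all $r\in\R$;
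\item[(F2)] $f\in C^3(\R)$, $f''(0)=0$, and $|f'''(r)|\le C(1+r^2)$ for all $r\in\R$.
\end{enumerate}
Condition (F2) implies (F1), and is satisfied by $f(r)=r^5$.

\subsection{Exact group}

Under (L), the group $\U_t$ of \eqref{eq:wave} is identified with $e^{-it\B}$.
Under (D) and (F1), write $\cZ_T\doteq L^5((0,T);L^{10}(X))$. A \emph{solution} on
$[0,T]$ is then a distributional solution
\[
v\in C([0,T];\cX_1)\cap C^1([0,T];\cX)\cap\cZ_T .
\]
For a solution, $f(v)\in L^1((0,T);\cX)$, and $\zeta_t\doteq\B v_t+i\dot v_t$ satisfies
\begin{equation}
\zeta_t=e^{-it\B}\zeta_0-i\int_0^t e^{-i(t-s)\B}f(v_s)\,ds .
\label{eq:duhamel}
\end{equation}
The estimate $\|\B^{-1}e^{-it\B}a\|_{L^4((0,T);L^{12})}\le C\|a\|$ of
\cite[Theorem 1.1]{BSS:09} therefore implies that
\begin{equation}
b_t\doteq1+\|v_t\|_{L^{12}}^4\quad\text{is integrable on }(0,T).
\label{eq:b}
\end{equation}
By H\"older's inequality and the embedding $\cX_1\subset L^6$,
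\begin{align}
\|f(a)-f(a')\|&\le C\big(1+\|a\|_{L^{12}}^4+\|a'\|_{L^{12}}^4\big)\|a-a'\|_1,
\label{eq:lip0}\\
\|f(a)-f(a')\|_{-1}&\le C\big(1+\|a\|_1^4+\|a'\|_1^4\big)\|a-a'\|_1 .
\label{eq:lip1}
\end{align}
Gronwall's inequality and \eqref{eq:duhamel}--\eqref{eq:lip0} show that a solution
is determined by $y=(v_0,\dot v_0)$. Write $\U_ty\doteq(v_t,\dot v_t)$ for as long
as it exists. For $f(r)=r^5$, a solution exists for all $y\in\cY$ and all times
\cite[Theorem 1]{BLP:08}, so that $\{\U_t\}_{t\in\R}$ is a group of nonlinear maps
on $\cY$.

\subsection{Approximate group}

Under (D), define the potential energy by
\[
V(u)\doteq\tfrac12\|u\|_1^2+\int_XF(u),\qquad F(r)\doteq\int_0^rf,
\]
with $V\doteq+\infty$ outside $\cX_1$. Under (L), omit the integral. In both cases
$V:\cX\to[0,\infty]$ is proper, convex, and lower semicontinuous. Its Moreau
envelope is
\begin{equation}
V^\mu(x)\doteq\min_{u\in\cX}\Big\{V(u)+\tfrac1{2\mu^2}\|x-u\|^2\Big\}.
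\label{eq:moreau}
\end{equation}
The following facts are standard \cite[Chapter II]{B:73}. The minimum is achieved
at a unique $u=\op{R}_\mu(x)$, characterised by $\mu^{-2}(x-u)\in\partial V(u)$.
The function $V^\mu$ is convex and Fr\'echet differentiable, and
$\nabla V^\mu=\mu^{-2}(\I-\op{R}_\mu)$ is Lipschitz with constant $\mu^{-2}$. Hence
\begin{equation}
\ddot x=-\nabla V^\mu(x)
\label{eq:wave-mu}
\end{equation}
defines a group of homeomorphisms $\Phi_t^\mu:(x_0,\dot x_0)\mapsto(x_t,\dot x_t)$
of $\cX\times\cX$. Define
\[
\I_\mu\doteq(\I+\mu^2\Lambda)^{-1},\qquad
\B_\mu\doteq\B\,\Ih,\qquad
\Lm\doteq\I-\I_\mu=\mu^2\Lambda\I_\mu .
\]
As $\op{C}_\mu(x,p)\doteq(\Ih x,p)$ is an isomorphism of $\cX\times\cX$ onto $\cY$,
the approximate group may be defined on $\cY$ by
\begin{equation}
\U_t^\mu\doteq\op{C}_\mu\circ\Phi_t^\mu\circ\op{C}_\mu^{-1},\qquad t\in\R.
\label{eq:U-mu}
\end{equation}
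Under (L), $V^\mu(x)=\frac12\|\B_\mu x\|^2$, and $\U_t^\mu$ is identified with
$e^{-it\B_\mu}$. For compact $\Lambda^{-1}$, this is exactly the approximate group
of \cite{DM:19}.

Errors will be measured by
\[
\M_h\doteq\min(1,h\B^3),\qquad
\kappa_h(y)\doteq\|\M_h(\B x+ip)\|,\qquad y=(x,p)\in\cY,\ h>0 .
\]
Note that $\M_h\to0$ strongly as $h\to0$, and that
\begin{gather}
\min(1,\tau)\,\M_h\le\M_{\tau h}\le\max(1,\tau)\,\M_h,\qquad\tau>0,
\label{eq:scale}\\
\tfrac14\min(1,\mu^2\Lambda)\le\I-\Ih\le\Lm\le\min(1,\mu^2\Lambda)\le C\M_{\mu^2}.
\label{eq:symbols}
\end{gather}
The first inequality in \eqref{eq:symbols} holds because $r\mapsto1-(1+r)^{-1/2}$
is increasing and concave, and exceeds $\frac14$ at $r=1$. The last uses
$\Lambda\ge\lambda_1$.

\begin{theorem}
\label{thm:linear}
Let $\op{D}_t\doteq e^{-it\B_\mu}-e^{-it\B}$. For any $T>0$ and any $a$ in the
complexification of $\cX$,
\[
\sup_{t\in[0,T]}\|\op{D}_ta\|\le2\|\M_{T\mu^2}a\| .
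\]
If $T\ge\mu$, then also $\sup_{t\in[0,T]}\|\op{D}_ta\|\ge\frac18\|\M_{T\mu^2}a\|$.
\end{theorem}
\begin{proof}
Set $d=d(\omega)\doteq\omega-\omega(1+\mu^2\omega^2)^{-1/2}$. The symbol of
$\op{D}_t$ at a point $\omega$ of the spectrum of $\B$ has modulus
$|e^{itd}-1|\le\min(2,Td)$, and $d\le\mu^2\omega^3$. This gives the upper bound.
Next, $1-r^{-1}\sin r\ge\frac18\min(1,r^2)$ for $r>0$, so that
\[
\frac1T\int_0^T|e^{itd}-1|^2dt=2\Big(1-\frac{\sin Td}{Td}\Big)\ge\tfrac14\min(1,Td)^2 .
\]
By \eqref{eq:symbols}, $Td\ge\frac14T\mu^2\omega^3$ if $\mu\omega\le1$, while
$Td\ge\frac14T\omega\ge\frac14$ if $\mu\omega>1$ and $T\ge\mu$. Integrating against
the spectral measure of $a$ gives the lower bound.
\end{proof}

\section{The action principle as an optimal control problem}
\label{sec:control}

Assume (L) or (D). Given a horizon $\tau>0$, an initial position $x\in\cX$, and a
velocity input $w\in L^2((0,\tau);\cX)$, define the payoff
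\[
J_\tau^\mu(x,w)\doteq\int_0^\tau V^\mu(x_s)-\tfrac12\|w_s\|^2\,ds,
\qquad x_s\doteq x+\int_0^sw_\sigma\,d\sigma .
\]
For any terminal payoff $\psi:\cX\to\R$, the value
$\sup_w\{J_\tau^\mu(x,w)+\psi(x_\tau)\}$ is the idempotent convolution
$\sup_z\{G_\tau^\mu(x,z)+\psi(z)\}$, with kernel
\begin{equation}
G_\tau^\mu(x,z)\doteq\sup_w\big\{J_\tau^\mu(x,w)\ \big|\ x_\tau=z\big\}.
\label{eq:G}
\end{equation}

\begin{remark}
Under (L), the substitution $\xi_s=\Ih x_s$ turns the running payoff into
$\frac12\|\xi_s\|_1^2-\frac12\|\dot\xi_s\|^2-\frac{\mu^2}2\|\dot\xi_s\|_1^2$. Thus
\eqref{eq:G} is the kernel of \cite{DM:19}, written in different coordinates.
\hfill$\square$
\end{remark}

The kernel is no longer quadratic, but only its gradient is needed. The next
result adapts the classical identities for Hamilton's principal function.

\begin{theorem}
\label{thm:kernel}
Given $\tau\in(0,\pi\mu)$ and $x,z\in\cX$, problem \eqref{eq:G} has a unique optimal
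trajectory $\gamma$. It is the only solution of \eqref{eq:wave-mu} with
$\gamma_0=x$, $\gamma_\tau=z$. Moreover, $G_\tau^\mu$ is Fr\'echet differentiable, with
\begin{equation}
\nabla_xG_\tau^\mu(x,z)=\dot\gamma_0,\qquad\nabla_zG_\tau^\mu(x,z)=-\dot\gamma_\tau .
\label{eq:grad-G}
\end{equation}
If $\Lambda$ is unbounded and $\tau>\pi\mu$, then $G_\tau^\mu\equiv+\infty$.
\end{theorem}
\begin{proof}
Regard the payoff as a functional $J$ of the trajectory, defined on
$H^1((0,\tau);\cX)$. Convexity of $V^\mu$ and the Lipschitz bound on its gradient give
\begin{equation}
-\tfrac12\int_0^\tau\|\dot k\|^2
\le J(\gamma+k)-J(\gamma)-DJ(\gamma)k
\le q(k)\doteq\tfrac12\int_0^\tau\big(\mu^{-2}\|k\|^2-\|\dot k\|^2\big)
\label{eq:taylor}
\end{equation}
for all $\gamma,k\in H^1$. For $k\in H_0^1$, Wirtinger's inequality yields
$q(k)\le-\frac12(1-\tau^2/(\pi\mu)^2)\int_0^\tau\|\dot k\|^2$. If $\tau<\pi\mu$, the
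continuous functional $J$ is thus strongly concave on the closed affine space of
trajectories joining $x$ to $z$. It has a unique maximiser $\gamma$, which is its
only stationary point there. Stationarity is the weak form of \eqref{eq:wave-mu},
and weak solutions are of class $C^2$ as $\nabla V^\mu$ is continuous.

Any trajectory joining $x+a$ to $z+c$ has the form $\gamma+\ell+k$, in which $\ell$
is the affine path from $a$ to $c$, and $k\in H^1_0$. Integrating by parts,
\[
DJ(\gamma)(\ell+k)=\langle\dot\gamma_0,a\rangle-\langle\dot\gamma_\tau,c\rangle .
\]
As $q$ is a bounded quadratic form on $H^1$, and $-q$ is coercive on $H_0^1$,
$\sup_kq(\ell+k)=O(\|a\|^2+\|c\|^2)$. Using the right-hand inequality in
\eqref{eq:taylor} for all $k$, and the left-hand inequality for $k=0$, gives
\[
G_\tau^\mu(x+a,z+c)=G_\tau^\mu(x,z)+\langle\dot\gamma_0,a\rangle
-\langle\dot\gamma_\tau,c\rangle+O(\|a\|^2+\|c\|^2),
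\]
which proves \eqref{eq:grad-G}.

Finally, if $\Lambda$ is unbounded then $\|\B_\mu\|=1/\mu$. For $\tau>\pi\mu$,
select a unit vector $\varphi$ with $\|\B_\mu\varphi\|>\pi/\tau$. As
$V\ge\frac12\|\cdot\|_1^2$, also $V^\mu\ge\frac12\|\B_\mu\cdot\|^2$. Adding
$R\sin(\pi s/\tau)\varphi$ to a fixed admissible trajectory therefore gives a payoff
of at least $\frac14\tau R^2(\|\B_\mu\varphi\|^2-\pi^2/\tau^2)-O(R)$, which is
unbounded as $R\to\infty$.
\end{proof}

\section{Group construction and convergence}
\label{sec:group}

\subsection{Arbitrary horizons}

Given any $t>0$, select $n\in\N$ such that $\tau\doteq t/n<\pi\mu$, and define
\[
\Theta(x,\eta,z)\doteq\sum_{k=1}^nG_\tau^\mu(\eta_{k-1},\eta_k),\qquad
\eta_0\doteq x,\quad\eta=(\eta_1,\dots,\eta_{n-1}),\quad\eta_n\doteq z .
\]
Following \cite{MD:17}, $\argstat$ denotes the set of points at which the Fr\'echet
derivative vanishes.

\begin{theorem}
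\label{thm:rep}
Assume {\rm(L)} or {\rm(D)}. For every $t>0$, every integer $n>t/(\pi\mu)$, and all
$x,p\in\cX$, there is exactly one pair $(\eta^*,z^*)\in\cX^{n-1}\times\cX$ such that
\begin{equation}
\eta^*\in\argstat_{\eta\in\cX^{n-1}}\Theta(x,\eta,z^*),\qquad
\nabla_x\Theta(x,\eta^*,z^*)=p .
\label{eq:stat}
\end{equation}
Moreover, $\Phi_t^\mu(x,p)=(z^*,-\nabla_z\Theta(x,\eta^*,z^*))$.
\end{theorem}
\begin{proof}
Let $\gamma^k$ be the optimal trajectory from $\eta_{k-1}$ to $\eta_k$. By
\eqref{eq:grad-G},
\[
\nabla_x\Theta=\dot\gamma_0^1,\qquad
\nabla_{\eta_k}\Theta=\dot\gamma_0^{k+1}-\dot\gamma_\tau^k\quad(0<k<n),\qquad
\nabla_z\Theta=-\dot\gamma_\tau^n .
\]
Hence \eqref{eq:stat} holds if and only if the concatenation of the $\gamma^k$ is
continuously differentiable with initial velocity $p$, that is, if and only if it
is the solution of \eqref{eq:wave-mu} with data $(x,p)$. This proves uniqueness and
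the formula for $\Phi_t^\mu$. For existence, sample that solution at the times
$k\tau$. Its restriction to each subinterval is optimal by Theorem \ref{thm:kernel}.
\end{proof}

Negative horizons are obtained by reversing the initial and final velocities.
Thus, via \eqref{eq:U-mu}, every element of $\{\U_t^\mu\}_{t\in\R}$ is constructed
from short horizon optimal control problems alone. The main result concerns the
limit of this construction.

\begin{theorem}
\label{thm:main}
Assume either {\rm(L)}, or {\rm(D)} and {\rm(F1)}. Let $y\in\cY$ and $T>0$ be such
that the solution of \eqref{eq:wave} with data $y$ exists on $[0,T]$. (Under
{\rm(L)}, or if $f(r)=r^5$, this holds for all $y$ and $T$.)
\begin{enumerate}[\rm(i)]
\item If $\mu_j\to0$ and $y_j\to y$ in $\cY$, then $\U_t^{\mu_j}y_j\to\U_ty$ in
$\cY$, uniformly in $t\in[0,T]$.
\item If {\rm(L)} or {\rm(F2)} holds, there exist $C,\mu_0>0$, depending on
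$\Lambda,f,y,T$, such that
\begin{equation}
C^{-1}\kappa_{\mu^2}(y)\le E_\mu\doteq\sup_{t\in[0,T]}\|\U_t^\mu y-\U_ty\|_\cY
\le C\kappa_{\mu^2}(y)\qquad\forall\,\mu\in(0,\mu_0].
\label{eq:main}
\end{equation}
\end{enumerate}
\end{theorem}

Under (L), both assertions follow from Theorem \ref{thm:linear}, \eqref{eq:scale},
and the fact that $\U_t^\mu$ is a linear isometry. The nonlinear case requires
four lemmas. Conditions (D) and (F1) are assumed in Sections
\ref{sec:strichartz}--\ref{sec:proof}.

\subsection{A uniform Strichartz estimate}
\label{sec:strichartz}

The spectral cluster bound of \cite[Theorem 7.1]{SS:07}, see also
\cite[Theorem A]{BLP:08}, states that
\[
\|\mathbf 1_{[\omega,\omega+1]}(\B)\,a\|_{L^5}\le C(1+\omega)^{2/5}\|a\|,\qquad\omega\ge0 .
\]
Let $N,\ell\ge1$, and suppose that the spectral support of $a$ with respect to $\B$
lies in a subinterval of $[0,N]$ of length at most $\ell$. Decomposing into unit
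intervals and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\|a\|_{L^5}\le C\ell^{1/2}N^{2/5}\|a\| .
\label{eq:cluster}
\end{equation}
For $\mu\in[0,1]$, define $\op{S}_t^\mu\doteq\B^{-1}\Ih e^{-it\B_\mu}$, so that
$\op{S}_t^0=\B^{-1}e^{-it\B}$.

\begin{lemma}
\label{lem:strichartz}
Given $T>0$, there exists $C$ such that, for all $\mu\in(0,1]$ and $a\in L^2(X;\mathbb C)$,
\[
\|\op{S}^\mu a\|_{\cZ_T}+\|\op{S}^0a\|_{\cZ_T}\le C\|a\|,\qquad
\|(\op{S}^\mu-\op{S}^0)a\|_{\cZ_T}\le C\|\M_{\mu^2}a\| .
\]
\end{lemma}
\begin{proof}
By density, let $a$ be a finite combination of eigenfunctions. For the first
inequality, fix $\mu\in[0,1]$, and note that $\B_\mu=\phi(\B)$, where
\[
\phi(\omega)\doteq\omega(1+\mu^2\omega^2)^{-1/2},\qquad
\phi'(\omega)=(1+\mu^2\omega^2)^{-3/2}.
\]
Define $\op{K}\doteq\lfloor\phi(\B)\rfloor$, $a_k\doteq\mathbf 1_{\{k\}}(\op{K})a$,
and $Q\doteq(0,2\pi)\times X$. Then $e^{-it\op{K}}a=\sum_{k\ge0}e^{-ikt}a_k$.

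\emph{Low frequencies.} This step follows \cite[Theorem 2]{BLP:08}. Suppose that
$a$ has spectral support in $\{\mu\omega<1\}$. There $\phi'\ge\frac13$, so $a_k$ is
supported in a subinterval of $[0,3(k+1)]$ of length at most $3$. Apply the
embedding $H^{3/10}\subset L^5$ on the circle at each point of $X$, followed by
Minkowski's inequality in $L^{5/2}(X)$ and \eqref{eq:cluster}. As $k\le\omega$ on the
support of $a_k$, this yields
\[
\|e^{-it\op{K}}a\|_{L^5(Q)}^2\le C\sum_k(1+k)^{3/5}\|a_k\|_{L^5}^2
\le C\sum_k(1+k)^{7/5}\|a_k\|^2\le C\|a\|_{7/10}^2 .
\]

\emph{High frequencies.} Suppose that $\mu>0$ and that $a$ has spectral support in
$[N,2N)$, where $N=R/\mu$ and $R=2^j$, $j\ge0$. On this interval,
$\frac1{12}R^{-3}\le\phi'\le R^{-3}$. Set $\ell\doteq\min(N,R^3)\ge1$. At most
$NR^{-3}+2\le3N/\ell$ of the $a_k$ are nonzero, and each is supported in an interval
of length at most $12\ell$. By interpolation between $L^2$ and $L^\infty$, the $L^5$
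norm of a trigonometric polynomial with $m$ terms is at most $Cm^{3/10}$ times the
Euclidean norm of its coefficients. Minkowski's inequality and \eqref{eq:cluster}
now give
\[
\|e^{-it\op{K}}a\|_{L^5(Q)}\le C(N/\ell)^{3/10}\,\ell^{1/2}N^{2/5}\|a\|
=C\ell^{1/5}N^{7/10}\|a\|\le CR^{3/5}\|a\|_{7/10}.
\]

\emph{Summation.} On $[N,2N)$, the symbol of $\Ih$ is at most $R^{-1}$, which more
than offsets the loss $R^{3/5}$. As $\sum_j2^{-2j/5}<\infty$, it follows for general
$a$ that
\[
\|e^{-it\op{K}}\Ih a\|_{L^5(Q)}\le C\|a\|_{7/10}.
\]
The operator $\B_\mu-\op{K}$ is a function of $\B$ of norm at most one. The expansion
\[
e^{-it\B_\mu}=\sum_{m\ge0}\frac{(-it)^m}{m!}\,e^{-it\op{K}}(\B_\mu-\op{K})^m
\]
therefore gives the same bound for $e^{-it\B_\mu}$, with an additional factor
$e^{2\pi}$. The Dirichlet heat kernel is dominated by that of $\R^3$, so the kernel
of $\B^{-3/10}$ is dominated by the Riesz kernel of order $\frac3{10}$. By the
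Hardy--Littlewood--Sobolev inequality, $\B^{-3/10}$ is bounded from $L^5$ to
$L^{10}$. Writing $\op{S}_t^\mu=\B^{-3/10}e^{-it\B_\mu}\Ih\B^{-7/10}$ proves the
first inequality for $T=2\pi$. Unitarity of $e^{-it\B_\mu}$ extends it to every $T$.

\emph{Difference estimate.} If $a$ has spectral support in $\{\mu^2\omega^3>1\}$,
the second inequality follows from the first. If the support lies in
$\{\mu^2\omega^3\le1\}$, write
\[
(\op{S}_t^\mu-\op{S}_t^0)a=\op{S}_t^0(\Ih-\I)a
+i\int_0^t\op{S}_t^0\,e^{is(\B-\B_\mu)}(\B-\B_\mu)\Ih a\,ds .
\]
By Minkowski's inequality and \eqref{eq:symbols}, its norm in $\cZ_T$ is at most
$C\|\M_{\mu^2}a\|+CT\mu^2\|\B^3a\|\le C\|\M_{\mu^2}a\|$. Adding the two cases
completes the proof.
\end{proof}

\subsection{Estimates for the nonlinearity}

Fix $x\in\cX$, and let $u\doteq\op{R}_\mu(x)$. The Euler--Lagrange equation for
\eqref{eq:moreau} is $u+\mu^2(\Lambda u+f(u))=x$ in $\cX_{-1}$. Test it against
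$f(u^m)\in\cX_1$, where $u^m$ is the truncation of $u$ at the levels $\pm m$.
Monotonicity of $f$ gives $\mu^2\|f(u^m)\|\le\|x\|$, so that
$\mu^2\|f(u)\|\le\|x\|$ by Fatou's lemma. Consequently $u\in\cX_2$, and
\begin{equation}
u=\I_\mu x-\mu^2\I_\mu f(u),\qquad\nabla V^\mu(x)=\B_\mu^2x+\I_\mu f(u).
\label{eq:resolvent}
\end{equation}
Agmon's inequality in three dimensions, and two of its consequences, are
\begin{equation}
\|a\|_{L^\infty}^2\le C\|a\|_1\|a\|_2,\qquad
\|a\|_{L^\infty}^4\le C\|a\|_1^3\|a\|_3,\qquad
\|a\|_{L^{10}}^5\le C\|a\|_1^4\|a\|_2 .
\label{eq:agmon}
\end{equation}
The second uses $\|a\|_2^2\le\|a\|_1\|a\|_3$, and the third uses
$\|a\|_{L^{10}}^5\le\|a\|_{L^6}^3\|a\|_{L^\infty}^2$.

\begin{lemma}
\label{lem:resolvent}
Given $R>0$, there exists $C$ with the following property. If
$\|\xi\|_1,\|v\|_1\le R$, $\bar\xi\doteq\Ih\xi$, and
$u\doteq\op{R}_\mu(\I_\mu^{-1/2}\xi)$, then
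\[
\|u-\bar\xi\|_1+\|u-v\|_1\le C\big(\|\xi-v\|_1+\|\Lm v\|_1\big).
\]
\end{lemma}
\begin{proof}
Let $\delta\doteq\|\xi-v\|_1+\|\Lm v\|_1\le3R$. By \eqref{eq:symbols},
$\|\bar\xi-v\|_1\le\delta$. Define
\[
r\doteq-\mu^2\I_\mu f(v)=-\Lambda^{-1}\Lm f(v),\qquad
\hat v\doteq\mathbf 1_{[0,1/\mu]}(\B)v .
\]
By (F1) and \eqref{eq:agmon},
$\|f(\hat v)\|_1\le C(1+\|\hat v\|_{L^\infty}^4)\|\hat v\|_1\le C\|\hat v\|_3$.
Hence, by \eqref{eq:lip1} and \eqref{eq:symbols},
\[
\|r\|_1\le\|f(v)-f(\hat v)\|_{-1}+\mu^2\|f(\hat v)\|_1
\le C\big(\|v-\hat v\|_1+\mu^2\|\hat v\|_3\big)\le C\|\Lm v\|_1 .
\]
By \eqref{eq:resolvent}, $w\doteq u-\bar\xi-r$ satisfies
$(\mu^{-2}+\Lambda)w=f(v)-f(u)$. Since $u=(\bar\xi+r)+w$ and $f$ is monotone,
\[
\|w\|_1^2\le\langle f(v)-f(u),w\rangle\le\langle f(v)-f(\bar\xi+r),w\rangle
\le C\delta\|w\|_1,
\]
in which the last step uses \eqref{eq:lip1}. Thus $\|w\|_1\le C\delta$, and the
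assertion follows by the triangle inequality.
\end{proof}

The next lemma shows that the exact flow propagates $\kappa_h$, uniformly in $h$.
Its proof uses the splitting idea of nonlinear interpolation \cite{T:72}.

\begin{lemma}
\label{lem:propagate}
Assume {\rm(F2)}, and let $v$ be a solution on $[0,T]$ with data $y$. There exists
$C$ such that, for all $h>0$ and almost every $t\in[0,T]$,
\[
\|\M_hv_t\|_1\le C\kappa_h(y),\qquad\|\M_hf(v_t)\|\le Cb_t\,\kappa_h(y).
\]
\end{lemma}
\begin{proof}
First let $w\in\cX_4$. By elliptic regularity,
$\cX_4\subset H^4\subset C^2(\overline X)\cap W^{3,6}$, and $w=\Delta w=0$ on
$\partial X$. The Gagliardo--Nirenberg inequalities give
\[
\|Dw\|_{L^9}\le C\|w\|_{L^{12}}^{2/3}\|w\|_{W^{3,6}}^{1/3},\qquad
\|D^2w\|_{L^{36/5}}\le C\|w\|_{L^{12}}^{1/3}\|w\|_{W^{3,6}}^{2/3}.
\]
The chain rule, H\"older's inequality, and (F2) then yield
\begin{align*}
\|D^3f(w)\|&\le C\big(\|f'(w)\|_{L^3}\|D^3w\|_{L^6}
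+\|f''(w)\|_{L^4}\|Dw\|_{L^9}\|D^2w\|_{L^{36/5}}
+\|f'''(w)\|_{L^6}\|Dw\|_{L^9}^3\big)\\
&\le C(1+\|w\|_{L^{12}}^4)\|w\|_4 .
\end{align*}
As $f(0)=f''(0)=0$, both $f(w)$ and $\Delta f(w)=f'(w)\Delta w+f''(w)|Dw|^2$ vanish
on $\partial X$. Hence $f(w)\in\cX_3$, with
\begin{equation}
\|f(w)\|_3\le C(1+\|w\|_{L^{12}}^4)\|w\|_4 .
\label{eq:tame}
\end{equation}

Now fix $t$ with $b_t<\infty$, set $\sigma\doteq h^{2/3}$, and select
$w\doteq(2e^{-\sigma\Lambda}-e^{-2\sigma\Lambda})v_t$. The heat semigroup is
contractive on $L^{12}$, so $\|w\|_{L^{12}}\le3\|v_t\|_{L^{12}}$. For $r\ge0$, both
$(1-e^{-r})^2$ and $r^{3/2}e^{-r}$ are at most $\min(1,r^{3/2})$, so that
$\|v_t-w\|_1+h\|w\|_4\le3\|\M_hv_t\|_1$. By \eqref{eq:lip0} and \eqref{eq:tame},
\[
\|\M_hf(v_t)\|\le\|f(v_t)-f(w)\|+h\|f(w)\|_3\le Cb_t\|\M_hv_t\|_1\le Cb_t\|\M_h\zeta_t\| .
\]
Applying $\M_h$ to \eqref{eq:duhamel}, and using \eqref{eq:b} and Gronwall's
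inequality, gives $\|\M_h\zeta_t\|\le C\kappa_h(y)$. Both assertions follow.
\end{proof}

\subsection{Convergence and error bounds}
\label{sec:proof}

Let $v$ be the solution on $[0,T]$ with data $y$. Constants may now depend on $v$
and $T$. Given $y'\in\cY$, let $(\xi_t,p_t)\doteq\U_t^\mu y'$, and define
\begin{gather*}
\bar\xi_t\doteq\Ih\xi_t,\qquad u_t\doteq\op{R}_\mu(\I_\mu^{-1/2}\xi_t),\qquad
\zeta_t^\mu\doteq\B\xi_t+ip_t,\qquad\theta_t\doteq\zeta_t^\mu-\zeta_t,\\
g_t\doteq f(u_t)-f(v_t),\qquad\rho_t\doteq\I_\mu g_t-\Lm f(v_t).
\end{gather*}
Thus $\|\theta_t\|=\|\U_t^\mu y'-\U_ty\|_\cY$. For fixed $\mu$, the bound preceding
\eqref{eq:resolvent} shows that $g\in L^1((0,T);\cX)$. By \eqref{eq:wave-mu} and
\eqref{eq:resolvent}, $\dot\zeta^\mu=-i\B_\mu\zeta^\mu-i(f(v)+\rho)$. Comparison
with \eqref{eq:duhamel} gives
\begin{align}
\theta_t&=e^{-it\B_\mu}\theta_0+\op{D}_t\zeta_0
-i\int_0^t\big[\op{D}_{t-s}f(v_s)+e^{-i(t-s)\B_\mu}\rho_s\big]\,ds,
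\label{eq:error}\\
\bar\xi_t-v_t&=\operatorname{Re}\Big\{\op{S}_t^\mu\theta_0+(\op{S}_t^\mu-\op{S}_t^0)\zeta_0
-i\int_0^t\big[(\op{S}_{t-s}^\mu-\op{S}_{t-s}^0)f(v_s)+\op{S}_{t-s}^\mu\rho_s\big]\,ds\Big\}.
\label{eq:error-Z}
\end{align}

\begin{lemma}
\label{lem:stability}
There exist $\eps_0,C>0$, independent of $\mu$ and $y'$, such that if
\[
\eps\doteq\|y'-y\|_\cY+\kappa_{\mu^2}(y)+\int_0^T\|\M_{\mu^2}f(v_s)\|\,ds\le\eps_0,
\]
then
\begin{equation}
\sup_{t\in[0,T]}\|\theta_t\|+\|u-v\|_{\cZ_T}\le C\eps,
\label{eq:stability}
\end{equation}
and, for almost every $s\in[0,T]$,
\begin{equation}
\|g_s\|\le Cb_s\big(\|\theta_s\|+\|\Lm v_s\|_1\big)+C\|u_s-v_s\|_{L^{10}}^5 .
\label{eq:g}
\end{equation}
\end{lemma}
\begin{proof}
Define the continuous nondecreasing function $A_t\doteq\eps+\int_0^t\|g_s\|\,ds$.
By \eqref{eq:duhamel} and \eqref{eq:symbols},
\[
\sup_{s\le T}\|\Lm v_s\|_1+\int_0^T\|\Lm f(v_s)\|\,ds\le C\eps,\qquad
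\int_0^t\|\rho_s\|\,ds\le CA_t .
\]
Apply Theorem \ref{thm:linear} and \eqref{eq:scale} in \eqref{eq:error}, and Lemma
\ref{lem:strichartz} and Minkowski's inequality in \eqref{eq:error-Z}, to obtain
\begin{equation}
\|\theta_t\|+\|\bar\xi-v\|_{\cZ_t}\le CA_t,\qquad t\in[0,T].
\label{eq:boot1}
\end{equation}
Suppose that $A_t\le1$. Then $\|\xi_s\|_1\le C$ on $[0,t]$, so Lemma
\ref{lem:resolvent} applies there, and gives $\|u_s-\bar\xi_s\|_1\le CA_t$. By
\eqref{eq:resolvent}, $\Lambda(u-\bar\xi)=-\Lm f(u)$. The last inequality in
\eqref{eq:agmon} therefore yields
\begin{equation}
\|u-\bar\xi\|_{\cZ_t}^5\le CA_t^4\int_0^t\big(\|\Lm f(v_s)\|+\|g_s\|\big)\,ds\le CA_t^5 .
\label{eq:boot2}
\end{equation}
Meanwhile, (F1) implies the pointwise bound $|g|\le C(1+v^4)|u-v|+C|u-v|^5$.
H\"older's inequality and Lemma \ref{lem:resolvent} give \eqref{eq:g} for almost
every $s\le t$. Integrating \eqref{eq:g}, and using \eqref{eq:boot1} and
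\eqref{eq:boot2}, there exists $C_0\ge1$ such that
\[
A_t\le\eps+C_0\int_0^tb_sA_s\,ds+C_0A_t^5\qquad\text{whenever }A_t\le1 .
\]
Set $\bar A\doteq(2C_0)^{-1/4}<1$ and $K\doteq2\exp(2C_0\int_0^Tb_s\,ds)$. While
$A_t\le\bar A$, the last term can be absorbed, and Gronwall's inequality gives
$A_t\le K\eps$. Select $\eps_0\doteq\bar A/(2K)$. As $A_0=\eps<\bar A$, continuity
shows that $A_t$ never reaches $\bar A$. Hence $A_T\le K\eps\le1$, and the
assertions follow from the estimates above with $t=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only setting (D) remains. Since $\M_{\mu^2}$ is a contraction that tends strongly to
zero, dominated convergence shows that $\eps\to0$ along $(\mu,y')=(\mu_j,y_j)$.
Assertion (i) thus follows from \eqref{eq:stability}.

For (ii), take $y'=y$, so that $\theta_0=0$, and write
$\kappa\doteq\kappa_{\mu^2}(y)$. Lemma \ref{lem:propagate} gives $\eps\le C\kappa$.
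Hence, for all small $\mu$,
\begin{equation}
E_\mu+\|u-v\|_{\cZ_T}\le C\kappa,
\label{eq:upper}
\end{equation}
which contains the upper bound. For the lower bound, assume that $y\ne0$. It
suffices to show that $\kappa\le C(E_\mu+\mu^2)$ and $\mu^2\le CE_\mu$.

\emph{First inequality.} Let $\tau\in(0,\min(1,T)]$, $\mu\le\tau$, and
$h\doteq\tau\mu^2$. Considering $\omega\ge1/\tau$ and $\omega<1/\tau$ separately
shows that
\[
\Lm\le\min(1,\mu^2\Lambda)\le\M_h+\mu^2\tau^{-2}.
\]
As $\|f(v_s)\|\le Cb_s$ by \eqref{eq:lip0}, Lemma \ref{lem:propagate} gives
\[
\|\Lm v_s\|_1+b_s^{-1}\|\Lm f(v_s)\|\le C\big(\kappa_h(y)+\mu^2\tau^{-2}\big).
\]
Theorem \ref{thm:linear} and Lemma \ref{lem:propagate} also give
$\|\op{D}_{t-s}f(v_s)\|\le Cb_s\kappa_h(y)$ for $0\le s\le t\le\tau$. Solve
\eqref{eq:error} for $\op{D}_t\zeta_0$, and estimate the remaining terms using these
bounds, \eqref{eq:g}, and \eqref{eq:upper}. Combined with the lower bound in Theorem
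\ref{thm:linear} on the horizon $\tau$, this yields
\[
\tfrac18\kappa_h(y)\le\sup_{t\le\tau}\|\op{D}_t\zeta_0\|
\le E_\mu+C_1\big(\kappa_h(y)+\mu^2\tau^{-2}+E_\mu\big)\int_0^\tau b_s\,ds+C_1\kappa^5,
\]
in which $C_1$ is independent of $\tau$ and $\mu$. Fix $\tau$ so that
$C_1\int_0^\tau b_s\,ds\le\frac1{16}$. Since $\kappa_h(y)\ge\tau\kappa$ by
\eqref{eq:scale},
\[
\tfrac{\tau}{16}\,\kappa\le2E_\mu+\mu^2\tau^{-2}+C_1\kappa^5 .
\]
As $\kappa\to0$ with $\mu$, the last term is absorbed for all small $\mu$.

\emph{Second inequality.} By \eqref{eq:U-mu}, $\dot\xi_t=\Ih p_t$. Since $\xi_0=v_0$,
\[
(\I-\Ih)(v_t-v_0)=\int_0^t\Ih(p_s-\dot v_s)\,ds-(\xi_t-v_t).
\]
The first inequality in \eqref{eq:symbols} then implies that
\[
\tfrac14\min(1,\lambda_1)\,\mu^2\sup_{t\le T}\|v_t-v_0\|\le(T+\lambda_1^{-1/2})E_\mu .
\]
If the supremum vanished, then $\dot v_0=0$ and $\Lambda v_0+f(v_0)=0$. Testing
against $v_0$ would give $v_0=0$, contrary to $y\ne0$. Hence $\mu^2\le CE_\mu$.
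\end{proof}

\subsection{Rates, and nonlinearities of arbitrary growth}

\begin{corollary}
\label{cor:rates}
Under the hypotheses of Theorem \ref{thm:main}{\rm(ii)}, the following hold as $\mu\to0$.
\begin{enumerate}[\rm(i)]
\item If $y\in\cY_\alpha$ with $\alpha\in[0,3]$, then $E_\mu=O(\mu^{2\alpha/3})$.
\item For $\alpha\in(0,3)$, $E_\mu=O(\mu^{2\alpha/3})$ if and only if
$\|\mathbf 1_{[N,\infty)}(\B)y\|_\cY=O(N^{-\alpha})$ as $N\to\infty$.
\item $E_\mu=O(\mu^2)$ if and only if $y\in\cY_3$, and $E_\mu=o(\mu^2)$ if and only
if $y=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:main}, $E_\mu$ may be replaced by $\kappa_{\mu^2}(y)$. With
$N\doteq\mu^{-2/3}$, the symbol of $\M_{\mu^2}$ is $\min(1,\omega/N)^3$. It is at
most $(\omega/N)^\alpha$, which gives (i), and at least
$\mathbf 1_{[N,\infty)}(\omega)$, which gives necessity in (ii). Conversely, the tail
bound and a dyadic decomposition give
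\[
\kappa_{\mu^2}(y)\le C\sum_{j\ge0}2^{-3j}(2^{-j}N)^{-\alpha}\le CN^{-\alpha}.
\]
Finally, $\mu^{-2}\kappa_{\mu^2}(y)$ increases to $\|y\|_{\cY_3}\in[0,\infty]$ as
$\mu$ decreases to zero, by monotone convergence. This gives (iii).
\end{proof}

For example, $\mu=T/(3n)$ permits the use of $n$ short horizon problems in Theorem
\ref{thm:rep}, with error $O(n^{-2\alpha/3})$ for $y\in\cY_\alpha$. As that theorem
imposes no growth condition on $f$, the construction also applies to supercritical
equations, for as long as a sufficiently regular solution remains bounded.

\begin{corollary}
\label{cor:super}
Assume {\rm(D)}, with $f\in C^3(\R)$ and $f''(0)=0$. Suppose that
\[
v\in C([0,T];\cX_1)\cap C^1([0,T];\cX)\cap L^\infty((0,T)\times X)
\]
solves \eqref{eq:wave} in distributions, with data $y\in\cY_\alpha$ for some
$\alpha>\frac34$. Then \eqref{eq:main} holds, with $\U_ty\doteq(v_t,\dot v_t)$.
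\end{corollary}
\begin{proof}
Set $R\doteq\|v\|_{L^\infty}+1$ and $\tilde f(r)\doteq\int_0^r\chi f'$, in which
$\chi\in C_c^\infty(\R;[0,1])$ equals one on $[-R,R]$. Then $\tilde f$ is bounded
and nondecreasing, satisfies (F2), and agrees with $f$ on $[-R,R]$. In particular,
$v$ solves the equation defined by $\tilde f$, and \eqref{eq:main} holds for the
corresponding approximate trajectory $(\xi_t,p_t)$. Define $u_t$ as in Section
\ref{sec:proof}, with respect to $\tilde f$. The operator
\[
\Ih=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}e^{-s\mu^2\Lambda}\,ds
\]
is contractive on $L^\infty$, and $\|\Ih a\|_{L^\infty}\le C\mu^{-1/2}\|a\|_1$ by
\eqref{eq:agmon}. Hence, by \eqref{eq:resolvent},
\[
\|u_t\|_{L^\infty}\le\|v\|_{L^\infty}+C\mu^{-1/2}\|\xi_t-v_t\|_1+\mu^2\sup|\tilde f| .
\]
As $\alpha>\frac34$, Corollary \ref{cor:rates} gives
$\sup_t\|\xi_t-v_t\|_1=o(\mu^{1/2})$. Thus $\|u_t\|_{L^\infty}\le R$ on $[0,T]$ for
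all small $\mu$. With $x_t\doteq\I_\mu^{-1/2}\xi_t$, it follows that
\[
\mu^{-2}(x_t-u_t)=\Lambda u_t+f(u_t)\in\partial V(u_t),
\]
in which $V$ is the potential defined by $f$, and the inclusion holds by convexity
of $F$. Hence $x$ also solves \eqref{eq:wave-mu} for that potential, and the two
approximate trajectories coincide.
\end{proof}

\section{Application to a TPBVP}
\label{sec:TPBVP}

Given $t>0$ and $x,z\in\cX_1$, consider the problem of finding an initial velocity
$p$ such that
\begin{equation}
[\U_t(x,p)]_1=z,
\label{eq:TPBVP}
\end{equation}
in which $[\,\cdot\,]_1$ denotes the position component. Even in the linear case,
solvability is obstructed by small denominators \cite{BD:39}. The error bound
\eqref{eq:main} indicates how far the terminal constraint should be relaxed in the
approximate problem, in the manner of the residual method \cite{GHS:11}.

\subsection{Solvability and convergence}

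Fix $\alpha\in(0,3]$ and $\nu\in(0,2\alpha/3)$. Let $P_0$ be the set of solutions of
\eqref{eq:TPBVP} in $\cX_\alpha$, and define
\[
P_\mu\doteq\big\{p\in\cX_\alpha\ \big|\ \|[\U_t^\mu(x,p)]_1-z\|_1\le\mu^\nu\big\}.
\]
For $\mu\in[0,1]$, let $r_\mu\doteq\inf_{p\in P_\mu}\|p\|_\alpha$, with
$\inf\emptyset\doteq\infty$.

\begin{theorem}
\label{thm:TPBVP}
Assume either {\rm(L)} with $\Lambda^{-1}$ compact, or {\rm(D)} with $f(r)=r^5$.
For every $t>0$, $x\in\cX_{1+\alpha}$, and $z\in\cX_1$,
\[
\lim_{\mu\to0}r_\mu=r_0\in[0,\infty].
\]
Thus \eqref{eq:TPBVP} has a solution in $\cX_\alpha$ if and only if this limit is
finite. In that case, if $\mu_j\to0$, $p_j\in P_{\mu_j}$, and
$\|p_j\|_\alpha-r_{\mu_j}\to0$, then a subsequence of $\{p_j\}$ converges in
$\cX_\alpha$ to a solution of least $\cX_\alpha$ norm.
\end{theorem}
\begin{proof}
By Corollary \ref{cor:rates}(i), each $p\in P_0$ belongs to $P_\mu$ for all small
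$\mu$. Hence $\limsup r_\mu\le r_0$. Conversely, let $\mu_j\to0$, and let
$p_j\in P_{\mu_j}$ be bounded in $\cX_\alpha$. By compactness of $\Lambda^{-1}$, a
subsequence converges to some $p$, weakly in $\cX_\alpha$ and strongly in $\cX$.
Theorem \ref{thm:main}(i) gives $p\in P_0$, so that
$r_0\le\|p\|_\alpha\le\liminf\|p_j\|_\alpha$ along this subsequence. It follows that
$r_0\le\liminf r_\mu$. For a sequence as in the statement,
$\|p_j\|_\alpha\to r_0=\|p\|_\alpha$, so the convergence in $\cX_\alpha$ is strong.
\end{proof}

\subsection{Example}

The case $r_0=\infty$ cannot be avoided by discarding countably many horizons. To
see this, following the classical observation of \cite{BD:39}, take $f=0$ and
$\Lambda=-\partial^2$ on $(0,\pi)$ with Dirichlet conditions. The eigenvalues are
$n^2$, with orthonormal eigenvectors $\varphi_n$. If $t/\pi$ is a Liouville number,
there are integers $2\le n_1<n_2<\cdots$ with $0<|\sin n_kt|\le n_k^{-k}$. Set
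\[
x\doteq0,\qquad z\doteq\sum_kn_k^{-1}\sin(n_kt)\,\varphi_{n_k}\in\bigcap_\alpha\cX_\alpha .
\]
Any solution of \eqref{eq:TPBVP} must satisfy $\langle p,\varphi_{n_k}\rangle=1$ for
all $k$, which is impossible for $p\in\cX$.

There are uncountably many such horizons. Consequently, the uniform kernel bound in
\cite[Lemma 4.3]{DM:19} and the solvability assertion in \cite[Theorem 5.3]{DM:19}
do not hold as stated in the arXiv version of that paper. Neither is used above,
and the convergence asserted in \cite[Theorem 4.9]{DM:19} is contained in Theorem
\ref{thm:main}.

\section{Conclusions}
\label{sec:conc}

Replacing the potential energy by its Moreau envelope extends the stationary action
construction of \cite{DM:19} to all horizons, and to the energy critical defocusing
wave equation on smooth bounded domains in $\R^3$. For that equation, and for the
linear equation defined by any strictly positive self-adjoint operator, the
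construction converges for every finite energy state $y$. On each bounded time
interval, its error has the exact order $\|\min(1,\mu^2\Lambda^{3/2})y\|_\cY$ as
$\mu\to0$. For supercritical nonlinearities the approximate groups remain globally
defined, but their convergence is established here only for bounded solutions with
more than three quarters of an additional derivative in the data.

\end{document}
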